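# Newton Boosting on the Logistic Loss with Separable Data and Small Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton boosting, the algorithm behind LogitBoost, XGBoost and LightGBM, on the logistic loss with a constant learning rate $\nu$ and ridge penalty $\lambda$. First-order boosting reaches zero training error whenever a vote of decision stumps separates the data. Does some fixed learning rate give Newton boosting the same guarantee? We show that none does. For every $\nu\in(0,1]$ and $\lambda\ge0$, there is a separable dataset with balanced labels on which Newton boosting with stumps, started from zero, never gets below 49% training error. The scores converge to a cycle if $\lambda>0$ and diverge if $\lambda=0$. The same dynamics occur at every tree depth on non-separable data. We also determine how much data a failure needs. At each fixed depth, the smallest failing dataset has $\Theta(\Lambda+\lambda\Lambda^2/\nu)$ examples, where $\Lambda=\ln(e/\nu)$. The learning rate that is safe on all datasets of at most $n$ examples is therefore $\Theta(\lambda\ln^2(n/\lambda)/n)$ with a ridge penalty, and $e^{-\Theta(n)}$ without one.

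## 1 Introduction

Boosted decision trees are a standard method for classifying tabular data. Given feature vectors $x_i$ and labels $y_i\in\{0,1\}$, they seek a sum of trees $F$ with small logistic loss

$$\mathcal L(F)=\frac1n\sum_{i=1}^n\Big(\ln\big(1+e^{F(x_i)}\big)-y_iF(x_i)\Big).$$

The most widely used implementations take second-order steps (Chen and Guestrin, 2016; Ke et al., 2017). Let $\sigma$ be the sigmoid. The residual and the curvature of a set $A$ of examples are

$$R(A)=\sum_{i\in A}\big(y_i-\sigma(F(x_i))\big),\qquad H(A)=\sum_{i\in A}\sigma'(F(x_i)).$$

In each round, Newton boosting grows a tree greedily to increase the sum of the gains $\Gamma(A)$ of its leaves. It then adds $v(A)$ to the scores in leaf $A$, where

$$\Gamma(A)=\frac{R(A)^2}{H(A)+\lambda},\qquad v(A)=\frac{\nu R(A)}{H(A)+\lambda}.\tag{1}$$

The case $\lambda=0$ is LogitBoost with trees and shrinkage (Friedman et al., 2000; Li, 2010).

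A Newton step can overshoot when it starts far from the solution. Boosting appears well protected against this. It starts at $F=0$, where the curvature is largest, and it multiplies every step by a learning rate such as $0.1$. Yet the usual smoothness argument certifies only learning rates of order $\lambda/n$, and certifies nothing when $\lambda=0$. Is this a weakness of the argument? In particular, is there a fixed learning rate at which (1) has the defining property of boosting, that weak learnability leads to zero training error?

In this paper, we answer both questions. The answers are governed by the critical sample size

$$n_*=\Lambda+\frac{\lambda\Lambda^2}{\nu},\qquad \Lambda=\ln(e/\nu).\tag{2}$$

On every dataset with $n\le n_*/6$, we prove that the loss is monotone and that the residuals of all stump leaves tend to zero. With stumps, the loss converges to its infimum. Conversely, we construct a separable dataset of $O(n_*)$ examples on which boosting with stumps never reaches a training error below 49%, and on which the loss eventually stays above its initial value. Finally, we extend the failure of convergence to trees of any depth $D$, at the cost of a factor $e^{O(D)}$ in the sample size.

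**Table 1:** Dynamics at a fixed depth, for any $\nu\in(0,1]$.

| | Every dataset with $n\le n_*/6$ | Some dataset with $n=O(n_*)$ | Safe learning rate |
|---|---|---|---|
| $\lambda=0$ | Residuals vanish | Divergence | $e^{-\Theta(n)}$ |
| $\lambda>0$ | Residuals vanish | Cycle | $\Theta(\lambda\ln^2(n/\lambda)/n)$ |

## 2 Background

First-order boosting is well understood. AdaBoost reaches zero training error under weak learnability (Freund and Schapire, 1997). For the logistic loss, convergence is known for steps obtained from an upper bound on the loss, from a line search, or under a restriction on their length (Collins et al., 2002; Telgarsky, 2012; Zhang and Yu, 2005). These rules limit the damage that a single step can do, whereas (1) has no such safeguard.

Guarantees for Newton boosting add one, or assume more about the loss. Friedman et al. (2000) already recommended truncating the working responses. Sun et al. (2014) prove a linear rate for LogitBoost under weak learnability, with the probabilities clamped so that the steps stay bounded. Parnell et al. (2020) assume a strongly convex loss. Zozoulenko et al. (2026) treat strongly convex losses under a Hessian-dominance condition, and general convex losses with a penalty that adapts to the gradient. They also observe numerically that the unmodified method can diverge. To our knowledge, it has been open whether a small fixed learning rate suffices for (1) on the logistic loss.

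Other known failures of boosting are of a different kind. In the examples of Long and Servedio (2010), the loss is minimized successfully, but label noise makes the minimizer a poor classifier. In the cycles of Rudin et al. (2004), the normalized weights of AdaBoost are periodic while its loss still tends to zero.

For gradient descent on logistic regression, separability rules out cycles at every step size (Wu et al., 2023). On non-separable data, Meng et al. (2024) construct stable cycles by adding a few examples that lie on the linear tail of the loss, where they supply gradient but almost no curvature. Our construction uses this device. Their examples reach the tail by having a large norm. Trees ignore the scale of the features, so here the algorithm itself must be made to move examples onto the tail, against their labels.

## 3 Overshooting on a single leaf

We first look at the failure in isolation. Consider a leaf with two examples that have opposite labels and a common score $u$. For $\lambda=0$, the update (1) is

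$$u\leftarrow u-\nu\sinh u.$$

Let $u_\nu>0$ solve $\nu\sinh u_\nu=2u_\nu$. The score converges to the minimizer $0$ if $|u|<u_\nu$, and diverges with alternating sign if $|u|>u_\nu$. Since $u_\nu=\Theta(\Lambda)$, lowering the learning rate widens the basin of attraction only logarithmically.

This toy dataset gives a heuristic explanation of (2). With $m$ copies of each example and $\lambda>0$, the step is at most $\nu m/\lambda$. Jumping across the basin therefore needs $m\gtrsim1+\lambda\Lambda/\nu$. Outside the basin, each of the $m$ misclassified examples has loss of order at least $\Lambda$. A run that has so far been descending has total loss at most $n\ln2$, which forces $n\gtrsim m\Lambda\gtrsim n_*$.

It is much less clear that such a state can be reached. As a misclassified leaf moves toward the edge of the basin, its gain grows exponentially. One would expect the greedy rule to select it and repair it well before it gets there.

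## 4 Technical setup

A split divides a node into two nonempty parts by thresholding one feature. At each node of depth less than $D$, the algorithm finds a split that maximizes the sum of the gains of the two parts. It accepts the split if this sum exceeds the gain of the node. The root has depth $0$, so $D=1$ gives stumps. All our results hold for every way of breaking ties.

The initial score $F_0$ is either zero or the log-odds of the labels. In both cases $\mathcal L(F_0)\le\ln2$. Our constructions have equally many examples of each label, so the two choices agree. Round $t$ turns $F_t$ into $F_{t+1}$.

A *stump leaf* is the whole dataset or one part of a split of it. A run is *stationary* if $R(A)\to0$ for every stump leaf $A$. A dataset is *separable with margin* $\gamma>0$ if some convex combination $\psi$ of $\pm1$-valued stumps satisfies $(2y_i-1)\psi(x_i)\ge\gamma$ for all $i$. This is equivalent to the usual weak learning assumption.

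We will use the following consequence of (1).

**Fact 1.** *Repeating every example $m$ times has the same effect on the trees and the scores as replacing $\lambda$ by $\lambda/m$.*

Indeed, the two problems have the same steps, and all their gains differ by the same factor $m$.

## 5 Decision stumps

We begin with a sufficient condition for convergence, most of which applies at every depth.

**Theorem 1.** *Let $\nu\in(0,1]$, $\lambda\ge0$ and $D\ge1$. On every dataset with $n\le n_*/6$, the loss $\mathcal L(F_t)$ is nonincreasing and the run is stationary. If the dataset is separable, then $\mathcal L(F_t)\to0$. If $D=1$, then $\mathcal L(F_t)$ converges to the infimum of $\mathcal L$ over sums of stumps.*

The proof divides each leaf into examples of small loss, whose residuals are controlled by their curvature, and examples of large loss, which are few. It is given in Appendix A.1. The next result shows that the condition on $n$ is tight up to a constant factor, even for separable data.

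**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. For every $\nu\in(0,1]$, there is a dataset of $N\le\kappa\Lambda$ examples, with binary features and balanced labels, that is separable with margin $1/N$. Let $\lambda\ge0$, and repeat each example $m\ge\max\{1,\lambda N/\nu\}$ times. Then Newton boosting with stumps has training error at least $0.49$ in every round. The run is not stationary, and:*

1. *if $\lambda=0$, then $\mathcal L(F_t)\to\infty$;*
2. *if $\lambda>0$, then the scores converge to a cycle of period two, and $\liminf_t\mathcal L(F_t)\ge\nu m/(\lambda N)\ge1$.*

For comparison, AdaBoost classifies this dataset perfectly after $O(N^2\ln N)$ rounds, whatever the value of $m$. Theorem 2 is a worst-case statement, and does not say that typical datasets behave this way.

*Proof sketch.* The failing leaf $T$ has three parts: one negative example $a$, a group $B$ of positive examples, and a group $M$ of negative examples that we call the mask. The run has three phases.

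First, $a$ and $B$ are pushed upward, together with a small negative group $W$. There are $\Theta(\Lambda)$ pushing features. Each pools these examples with a different large group that has a slight excess of positive labels, and raises their scores by a constant. Meanwhile the mask stays near zero. Its curvature keeps the gain of $T$ bounded, however badly $a$ is misclassified.

Second, the mask is carried away. The leaf $C=W\cup M$ has nearly the same curvature as $T$ and a larger residual, so it is preferred to $T$. Repairing $W$ moves the mask far below zero and leaves $a$ and $B$ almost in place.

When $T$ is finally selected, it has almost no curvature, and the residual of $a$ throws all of $B$ across the basin. The larger residual of $B$ then throws the whole leaf back, and $T$ keeps oscillating. Its gain now exceeds that of every other leaf, so the features that would separate the data are never selected. The full proof is in Appendix A.2. ∎

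**Remark 1.** The leaf $C$ makes the first jump predictable. If $T$ had to remove its own mask, its steps would grow gradually, and one of them might land inside the basin.

## 6 Deeper trees

On the dataset of Theorem 2, a deeper tree could intersect two pushing features and isolate the endangered examples early. Greater depth nevertheless does not change the order of the critical sample size.

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. For every $D\ge1$ and $\nu\in(0,1]$, there is a dataset of $N_D\le\kappa^D\Lambda$ examples with binary features and balanced labels. Let $\lambda\ge0$, and repeat each example $m\ge\max\{1,\lambda N_D/\nu\}$ times. Then Newton boosting at depth $D$ is not stationary, and conclusions 1 and 2 of Theorem 2 hold with $N_D$ in place of $N$.*

*Proof sketch.* We remove the separating features and add $D-1$ groups, called shields, with zero residual and geometrically decreasing curvature. A node with a substantial residual gains most by splitting off its largest shield. Each path to the original examples therefore spends $D-1$ splits on shields, and the tree acts on those examples as a stump. If the remaining split is made while shields are present, it is chosen by residual instead of by gain. We analyze the three phases under both selection rules at once. The full proof is in Appendix B. ∎

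The two bounds can be restated in terms of the learning rate. Let $\nu_D(n,\lambda)$ be the supremum of the $\nu_0\le1$ such that every run at depth $D$, with $\nu\le\nu_0$ and at most $n$ examples, is stationary.

**Corollary 1.** *Fix $D$. The smallest dataset with a non-stationary run has size $\Theta(n_*)$, uniformly in $\nu\in(0,1]$ and $\lambda\ge0$. As $n\to\infty$,*

$$\nu_D(n,0)=e^{-\Theta(n)},\qquad \nu_D(n,\lambda)=\Theta\Big(\frac{\lambda\ln^2(n/\lambda)}{n}\Big)\quad\text{for each }\lambda>0.$$

*The implied constants depend only on $D$.*

*Proof.* Theorem 1 gives the lower bound $n_*/6$ on the size. The smallest permitted $m$ in Theorem 3 gives at most $N_D+\lambda N_D^2/\nu\le\kappa^{2D}n_*$ examples. It remains to invert $n_*$, which is decreasing in $\nu$. It equals $\Lambda$ when $\lambda=0$, and is asymptotic to $\lambda\Lambda^2/\nu$ as $\nu\to0$ when $\lambda>0$. ∎

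## 7 Discussion

We have determined the worst-case safe learning rate of Newton boosting on the logistic loss. With a ridge penalty, it exceeds the rate given by smoothness by a factor of order $\ln^2(n/\lambda)$, and by no more. Without one, it is exponentially small. In either case, no fixed choice of $\nu$ and $\lambda$ turns weak learnability into zero training error.

Our results have several limitations. They concern the update (1) in exact arithmetic. Libraries offer further guards, such as a cap on leaf values or a minimum curvature per leaf, and some of these are enabled by default. We do not analyze them. Our constants are large, and the cycle relies on the labels in $T$ being exactly balanced. The datasets for $D>1$ are not separable.

This leaves some natural questions. Can deeper greedy trees also fail on separable data? Is the exponential dependence on $D$ necessary? Does row subsampling, which disturbs the balance of the leaf, restore convergence when $\lambda>0$?

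## Appendix A. Proofs for decision stumps

Throughout, *total loss* means the sum of the individual losses. We often use the bounds

$$\tfrac14e^{-|s|}\le\sigma'(s)\le\sigma(-|s|)\le e^{-|s|}.$$

### A.1 Convergence below the critical sample size

**Proof of Theorem 1.** Suppose $\mathcal L(F_t)\le\ln2$, and let $\ell_i$ be the loss of example $i$. A direct calculation gives

$$|y_i-\sigma(F_t(x_i))|=e^{\ell_i}\sigma'(F_t(x_i)).\tag{3}$$

We claim that the step on any leaf $A$ lowers its total loss by at least $\nu\Gamma(A)/2$. By Lemma 1 below, it suffices that $\nu n\le4\lambda$, or that $|v(A)|\le\ln(1/\nu)=\Lambda-1$. The assumption $n\le n_*/6$ implies that one of the following cases holds.

**Case 1:** $n\le\Lambda/2$. Then $\Lambda\ge2$. Since $\ell_i\le n\ln2$, equation (3) gives
$$|v(A)|\le\nu2^n\le e^{1-0.65\Lambda}\le1\le\Lambda-1.$$

**Case 2:** $n\le\lambda\Lambda^2/(4\nu)$. If $\Lambda\le4$, then $\nu n\le4\lambda$. Suppose $\Lambda>4$. At most $2n\ln2/\Lambda$ examples have $\ell_i>\Lambda/2$, and each has residual at most $1$ in absolute value. Applying (3) to the others gives

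$$|v(A)|\le\nu e^{\Lambda/2}+\frac{2\nu n\ln2}{\lambda\Lambda}\le e^{-1}+\frac{\Lambda\ln2}{2}\le\Lambda-1.$$

This proves the claim. By induction, the loss is nonincreasing and the total gains of the trees are summable. The root split is optimal and each accepted split increases the total gain. Hence the total gain of a tree is at least $\Gamma(A)\ge R(A)^2/(n/4+\lambda)$ for every stump leaf $A$, and the run is stationary.

Suppose $\psi$ separates the data with margin $\gamma$. Then

$$\gamma\sum_i|y_i-\sigma(F_t(x_i))|\le\sum_i\big(y_i-\sigma(F_t(x_i))\big)\psi(x_i).$$

The right side is a fixed linear combination of residuals of stump leaves. It tends to zero, and therefore so does the loss.

For $D=1$ we use a duality argument in the style of Collins et al. (2002). Let $\mathcal V$ be the span of the indicators of stump leaves, which contains every $F_t$. Take a subsequence along which $\sigma(F_t(x_i))\to\pi_i\in[0,1]$ for all $i$. By stationarity, $y-\pi$ is orthogonal to $\mathcal V$. For $\Phi\in\mathcal V$ we may thus replace $y$ by $\pi$ in $\mathcal L(\Phi)$, which gives

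$$n\mathcal L(\Phi)=\sum_i\operatorname{Ent}(\pi_i)+\sum_i\operatorname{KL}\big(\pi_i\,\|\,\sigma(\Phi(x_i))\big).$$

Here Ent and KL are the entropy and relative entropy of Bernoulli distributions. The last sum is nonnegative, and it tends to zero for $\Phi=F_t$ along the subsequence. As the loss is monotone, $\mathcal L(F_t)\to\inf_{\mathcal V}\mathcal L$. ∎

**Lemma 1 (Descent on a leaf).** *The step $v=v(A)$ lowers the total loss on $A$ by at least*

$$\nu\Gamma(A)\Big(1-\frac\nu2\min\Big\{e^{|v|},\frac{|A|}{4\lambda}\Big\}\Big),$$

*where $|A|/0=\infty$. If all labels in $A$ are $0$, it also lowers it by at least $|R(A)|(1-e^{-|v|})$.*

*Proof.* Since $|\sigma''|\le\sigma'$, we have $\sigma'(s+s')\le e^{|s'|}\sigma'(s)$, as in Bach (2010). The curvature along the step is therefore at most $\min\{e^{|v|}H(A),|A|/4\}$. Apply Taylor's theorem, using $R(A)v=\nu\Gamma(A)$ and $v^2=\nu^2\Gamma(A)/(H(A)+\lambda)$. For the second claim, integrate $\sigma(s-s')\ge e^{-s'}\sigma(s)$ over $s'\in[0,|v|]$. ∎

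### A.2 Cycle construction above the critical sample size

**Constants.** Fix a sufficiently large even integer $q$. Then fix an integer $\kappa_0\ge100$ that is sufficiently large in terms of $q$. Neither depends on $\nu$ or $\lambda$. Set

$$\delta=q^{-6},\qquad f_*=2q^{-2},\qquad U=\lceil\kappa_0\Lambda\rceil,\qquad K=U/f_*,\qquad N=2\kappa_0K.$$

Thus $N=O(\Lambda)$ once $q$ and $\kappa_0$ are fixed, and $\nu\ge e^{-U/100}$. Both $U$ and $N/K$ exceed any required function of $q$. In the proofs below, $O(\cdot)$ hides only numerical constants, while $O_q(\cdot)$ may also depend on $q$. By Fact 1, we may take $m=1$ and assume

$$0\le\lambda\le\nu/N.$$

**The core dataset.** It consists of $N$ examples in the following disjoint groups.

| Group | Positive labels | Negative labels |
|---|---|---|
| $\{a\}$ | $0$ | $1$ |
| $B$ | $64$ | $0$ |
| $M$ | $0$ | $63$ |
| $W$ | $0$ | $3$ |
| $E_k$, for $k=1,\dots,K$ | $q^5+q^3$ | $q^5-q^3$ |
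| $Z$ | enough to reach $N/2$ in total | enough to reach $N/2$ in total |

Write $X=\{a\}\cup B\cup M\cup W$, which has $131$ examples, and let $Y$ be its complement. The core features are the indicators of the sets

$$P_k=\{a\}\cup B\cup W\cup E_k,\qquad C=W\cup M,\qquad T=\{a\}\cup B\cup M.$$

Let $\mathcal A=\{P_1,\dots,P_K,C,T\}$, and let $S=R(X\cup Y)$ be the total residual.

A finite or infinite run from $F_0=0$ is *admissible* if each round selects some $A\in\mathcal A$, applies (1) to the two leaves $A$ and $A^c$, and satisfies at least one of

$$\Gamma(A)\ge\max_{A'\in\mathcal A}\Gamma(A')-\delta,\tag{N}$$

$$|R(A)|\ge\max_{A'\in\mathcal A}|R(A')|-\delta\quad\text{and}\quad|S|\le1.\tag{G}$$

Rule (G) is needed only in Appendix B.

**Proposition 1.** *Every state reached by an admissible run has the following properties.*

*(a) The scores are constant on $Z$ and on each $E_k$, and have absolute value at most $3q^{-2}$ on $Y$.*

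*(b) $|R(Y)|\le46$, and $|R(E_k)|\le2q^3$ for all $k$.*

*(c) $\max\{|R(C)|,|R(T)|\}\ge1/2$, and hence $\max\{\Gamma(C),\Gamma(T)\}\ge1/132$.*

*On an infinite admissible run, eventually $|R(T)|\ge63$. If $\lambda=0$, the total loss tends to infinity. If $\lambda>0$, the scores converge to a cycle of period two, and the total loss is eventually at least $\nu/\lambda$.*

**Proof of Theorem 2.** Let $Y_0$ contain half of the examples of each label in each $E_k$ and in $Z$, rounding down in $Z$. Add to the core features the indicators of $Y_0$ and of the symmetric differences $Y_0\triangle\{i\}$, for $i=1,\dots,N$.

Let $s_0$ and $s_i$ be the corresponding $\pm1$-valued stumps. Up to sign, $(s_i-s_0)/2$ is the indicator of example $i$. With suitable signs, the convex combination $\psi=\frac1N\sum_i\pm(s_i-s_0)/2$ therefore satisfies $\psi(x_i)=(2y_i-1)/N$. So the margin is at least $1/N$.

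We show by induction that the run is admissible. If it has been so far, then (a) and (b) give $R(Y_0)=R(Y)/2+O(1)=O(1)$. Both sides of each added feature contain at least $N/3$ examples of $Y$. Its split thus has total gain $O(1/N)\le\delta$. The unsplit root also has gain at most $\delta$, and $\Gamma(A^c)=O(q^6/N)\le\delta$ for every $A\in\mathcal A$. By (c), the best split is a core split, it is accepted, and it satisfies (N).

The score is always constant on $Z$, which has at least $N/2-O(q^5K)\ge0.49N$ examples of each label. This gives the bound on the training error. The other conclusions follow from Proposition 1, after replacing $\lambda$ by $\lambda/m$ and dividing the total loss by $N$. ∎

**Proof of Proposition 1.** Call a round a *push* if it selects some $P_k$, and a *carry* if it selects $C$. Let $\tau$ be the first round that selects $T$, with $\tau=\infty$ if there is none.

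No core feature splits $\{a\}\cup B$, $W$, $M$, $E_k$ or $Z$. Denote the scores of the first four by $u$, $w$, $z$ and $f_k$. At a time $t\le\tau$, let $p_k$ be the sum of the steps given to $P_k$ so far, and let $p=\sum_kp_k$. Let $-c$ be the sum of the steps given to $C$. Since $C$ has only negative labels, $c$ is nonnegative and nondecreasing. Finally, let $\varepsilon$ be the sum of the absolute values of all steps given to complements. Then

$$|u-p|\le\varepsilon,\qquad w=p-c,\qquad|z+c|\le\varepsilon,\qquad|f_k-p_k|\le\varepsilon,\tag{4}$$

and the score on $Z$ is at most $\varepsilon$ in absolute value.

**Step 1: the run up to time $\tau$.** We prove by induction that, for $t\le\tau$,

$$0\le p_k\le1.1f_*\ \text{ for all }k,\qquad|R(Y)|\le40,\qquad\varepsilon\le\delta/2.\tag{5}$$

This holds initially, where $R(Y)=3/2$. Suppose it holds up to time $t$. We first record its consequences, and then show that it persists if $t<\tau$.

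Property (a) follows from (4). Every example in $Y$ has curvature $\frac14(1+O(q^{-4}))$. Also,

$$R(E_k)=q^3-q^5\tanh(f_k/2)=\tfrac12q^5(f_*-p_k)+O(1),$$

which gives (b). Since $P_k\setminus E_k$ has $68$ examples,

$$R(P_k)=\tfrac12q^5(f_*-p_k)+O(1),\qquad H(P_k)+\lambda=\tfrac12q^5\big(1+O(q^{-4})\big).\tag{6}$$

A push on $P_k$ therefore replaces $p_k$ by

$$(1-\nu)p_k+\nu\big(f_*+O(q^{-5})\big).$$

This preserves the first part of (5). It also preserves the inequality $p_k\ge0.9f_*$ once that holds.

Up to and including the start of the first round that is not a push, we have $c=0$ and $|z|\le\delta$. Thus $|R(C)|\ge1/2$ and $H(M)\ge12$. In particular, the residuals and gains of $C$ and $T$ are $O(1)$. When that round occurs, either (N) or (G), combined with (6), gives $|f_*-p_k|=O(q^{-5/2})$ for every $k$. From then until time $\tau$, we therefore have

$$0.9U\le p\le1.1U,\qquad R(T)\le64\sigma(-u)-\sigma(u)\le-1/2.\tag{7}$$

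This proves (c), because $H+\lambda\le33$ on both $C$ and $T$.

Now let $t<\tau$, and let $A$ be the selected set. We have $|R(A^c)|=O(q^3)$ and $H(A^c)\ge N/5$, so

$$|v(A^c)|=O(\nu q^3/N).\tag{8}$$

Each leaf $G$ that meets $Y$ contains at least $2q^5$ examples of $Y$ and at most $131$ others. Its step is $O(q^{-2})$ and its residual is $O(q^3)$. By the mean value theorem, $R(G\cap Y)$ changes by

$$-\nu\big(1+O(q^{-4})\big)R(G)=-\nu R(G)+O(\nu/q).$$

Summing over these leaves, the new value of $R(Y)$ is

$$(1-\nu)R(Y)-\nu R(X')+O(\nu/q),$$

where $X'=X$ in a push and $X'=\{a\}\cup B$ in a carry. Since $u\ge-\delta$ and $z\le\delta$, we have $-36\le R(X')\le33$. This preserves the second part of (5).

For the third part, we count the rounds. By (c), the selected set has $\Gamma(A)\ge1/200$ or $|R(A)|\ge1/4$. In a push, this bounds $\Gamma(A)$ below by a positive function of $q$. Lemma 1 then shows that the total loss on $A$ falls by at least $\nu$ times such a function.

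For a carry, note that

$$\Gamma(C)\le2|R(C)|\quad\text{whenever all scores on $C$ are nonpositive,}\tag{9}$$

because then $|R(C)|\le2H(C)$. This applies in particular if $|R(C)|\le1/2$. It follows that

$$|R(C)|\ge1/400\quad\text{in every carry.}\tag{10}$$

Hence $|v(C)|\ge\nu/7200$. By the second part of Lemma 1, the total loss on $C$ falls by at least a constant times $\nu$. In both kinds of round, the loss on $A^c$ does not increase, by (8) and Lemma 1.

All but $O(q^5K)$ examples can be matched into pairs in $Z$ with opposite labels. Such a pair has a common score, so its loss is never below its initial value $2\ln2$. The total loss can thus fall by at most $O(q^5K)$, and $t+1=O_q(K/\nu)$. By (8), $\varepsilon=O_q(K/N)\le\delta/2$ after round $t$. This completes the induction, and shows that $\tau$ is finite on an infinite run.

**Step 2: the mask is gone at time $\tau$.** We claim that $c>U/4$ at time $\tau$. Otherwise (4) and (7) give $w\ge0.65U$ and $|z|\le U/4+\delta$. Then $H(W)\le H(M)/100$, so

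$$H(C)+\lambda\le1.01\big(H(T)+\lambda\big).$$

Moreover, $|R(T)|\le1+63\sigma(z)\le64$, while

$$|R(C)|=3\sigma(w)+63\sigma(z)\ge|R(T)|+1.$$

Thus $\Gamma(C)\ge(65/64)^2\,\Gamma(T)/1.01\ge1.02\,\Gamma(T)$. Since $\Gamma(T)\ge1/132$ by (7), neither (N) nor (G) permits selecting $T$. This proves the claim. At time $\tau$ we consequently have

$$0.8U\le u\le1.2U,\qquad z\le-U/5,\qquad\tfrac12\le-R(T)\le1.01,\qquad H(T)\le128e^{-U/5}.\tag{11}$$

**Step 3: the first jump.** Let $Q=64\nu/\lambda\in[64N,\infty]$. Let $\Delta=u-z\ge U$ be the range of the scores on $T$ at time $\tau$.

To bound $\Delta$ from above, consider the start of the last carry. There $w>z$, so (10) gives $66\sigma(w)\ge1/400$. Hence $-11\le w\le1.1U$ and $c\le1.1U+11$. Since $z\le\delta$, we also have $|R(M)|\le3H(M)$. The last carry therefore has length

$$|v(C)|\le3+\frac{3\nu}{H(W)+\lambda}\le3+\min\{3\nu/\lambda,\ 4e^{1.1U}\}.$$

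By (4) and (7),

$$\Delta\le3U+\min\{3\nu/\lambda,\ 4e^{1.1U}\}\le\min\{Q/16,\ e^{3U/2}\}.$$

By (11), the step on $T$ in round $\tau$ is negative and satisfies

$$4U\le\min\Big\{\frac{\nu e^{U/5}}{512},\frac{\nu}{4\lambda}\Big\}\le|v(T)|\le Q/2.$$

At time $\tau+1$, all scores on $T$ are thus negative, and their smallest absolute value lies in $[2U,Q/2]$. Lemma 2 below applies from this time on, for as long as $T$ is selected.

**Step 4: $T$ is selected forever.** We first show that at time $\tau$,

$$\sigma(w)<0.1\qquad\text{or}\qquad H(W)\ge5\big(H(T)+\lambda\big).\tag{12}$$

If $0.1\le\sigma(w)\le0.9$, then $H(W)\ge0.27$, and the second alternative follows from (11) and $\lambda\le1/N$. If $\sigma(w)>0.9$, then $|R(C)|\ge2.7$, so $T$ was selected under (N). Hence $\Gamma(C)\le\Gamma(T)+\delta\le1.01\,\Gamma(T)$. With (11), this gives $H(C)+\lambda\ge7(H(T)+\lambda)$. Subtracting $H(M)+\lambda\le H(T)+\lambda$ proves (12).

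Suppose now that rounds $\tau,\dots,t-1$ selected $T$, where $t>\tau$. The complement is $T^c=Y\cup W$, and $|R(T^c)|\le43$ at time $\tau$. While (a) holds, each round multiplies $R(T^c)$ by $1-\nu(1+O(q^{-4}))$, which has absolute value at most $1-\nu/2$. The absolute values of the steps on $T^c$ then sum to at most

$$\frac{5\nu}{N}\cdot43\cdot\frac2\nu\le\delta/2.$$

By induction, the scores on $T^c$ remain within $\delta/2$ of their values at time $\tau$. Properties (a) and (b) and the estimates (6) continue to hold.

By Lemma 2, the scores on $T$ at time $t$ have a common sign and absolute value at least $2U$. Thus $|R(T)|\ge63.9$, which gives (c). It also gives $|S|\ge20$, so round $t$ must satisfy (N). Furthermore, $H(T)\le128e^{-2U}\le\sigma'(1.2U)$, so $H(T)$ is no larger than it was at time $\tau$.

The gain $\Gamma(T)\ge63^2/(128e^{-2U}+1/N)$ exceeds any required function of $q$, whereas $\Gamma(P_k)=O(q)$. It therefore suffices to show that $\Gamma(C)\le0.99\,\Gamma(T)$. There are three cases.

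- If the second alternative in (12) held, then $H(W)\ge4(H(T)+\lambda)$ at time $t$. Since $|R(C)|\le66$, we get $\Gamma(C)\le\Gamma(T)/2$.
- If the first alternative held and the scores on $T$ are negative, then (9) gives $\Gamma(C)\le132$.
- If the first alternative held and the scores on $T$ are positive, then $|R(C)|\le63.5$. The group $M$ is closer to zero than the rest of $T$ by $\Delta\ge U$, so $H(T)\le1.001H(M)\le1.001H(C)$. Thus $\Gamma(C)\le1.001\,(63.5/63.9)^2\,\Gamma(T)\le0.99\,\Gamma(T)$.

So round $t$ selects $T$. On an infinite run, the scores on $T^c$ converge because their steps are summable. The scores on $T$ follow Lemma 2. In its notation, $64$ examples are misclassified by at least $d_t$, so the total loss is at least $64d_t$. This tends to infinity if $\lambda=0$, and is eventually at least $64Q/12\ge\nu/\lambda$ otherwise. ∎

**Lemma 2 (A trapped leaf).** *Let $U$ exceed a sufficiently large absolute constant. Suppose $e^{-U/100}\le\nu\le1$ and $Q=64\nu/\lambda\in[100U,\infty]$. Let $T$ have $64$ examples of each label and be a leaf in every round. Write $d_t$ for the smallest absolute score on $T$. Suppose that the initial scores on $T$ have a common sign, that $d_0\in[2U,Q/2]$, and that their range satisfies $\Delta\le\min\{Q/16,e^{3U/2}\}$.*

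*Then the scores on $T$ always have a common sign, this sign alternates, and $d_t\ge2U$. If $\lambda=0$, then $d_t\to\infty$. If $\lambda>0$, then eventually $d_t\ge Q/12$, and the scores converge to a cycle of period two.*

*Proof.* The range $\Delta$ does not change. Suppose the claims about the sign and the bound $2U$ hold up to time $t$. Then the step points toward zero, and

$$|R(T)|=64-\sum_{i\in T}\sigma(-|F_t(x_i)|).$$

Let $\phi_t$ be the length of the step, and let $g(s)=\nu(64-s)/(s+\lambda)$, which is strictly decreasing. We have

$$g(128e^{-d_t})\le\phi_t\le g(e^{-d_t}/4)\le Q.\tag{13}$$

If $\phi_t-d_t-\Delta$ is positive, then all scores change sign and $d_{t+1}=\phi_t-d_t-\Delta$. We bound this quantity in two cases.

**Case 1:** $d_t\le0.6Q$. If $128e^{-d_t}\le\lambda/4$, then (13) gives $\phi_t\ge3Q/4$. Otherwise it gives $\phi_t\ge\nu e^{d_t}/11\ge3d_t+\Delta$, using $d_t\ge2U$. Hence

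$$d_{t+1}\ge\min\{Q/12,\ 2d_t\}.$$

**Case 2:** $d_t>0.6Q$. Then $\lambda>0$ and $t\ge1$. Also $d_{t-1}=\phi_{t-1}-d_t-\Delta<0.4Q$. By (13),

$$d_{t+1}-d_{t-1}=\phi_t-\phi_{t-1}\ge g(128e^{-0.6Q})-g(e^{-0.4Q}/4)=:\eta>0.$$

In both cases $d_{t+1}\ge2U$, which completes the induction. If $\lambda=0$, Case 1 always applies and $d_t$ at least doubles in each round. If $\lambda>0$, then for $t\ge1$,

$$d_{t+1}\ge\min\big\{Q/12,\ \min\{d_t,d_{t-1}\}+\min\{\eta,2U\}\big\}.$$

So $d_t\in[Q/12,Q]$ for all large $t$.

The differences between the scores on $T$ are fixed. Thus $\phi_t=\phi_\pm(d_t)$ for two smooth functions $\phi_\pm$, one for each sign. As functions of $d$, the derivative of $|R(T)|$ is $H(T)$, and the derivative of $H(T)$ lies in $[-H(T),0]$. On $[Q/12,Q]$, this gives

$$0<\phi_\pm'(d)\le\Big(\frac\nu\lambda+\frac{64\nu}{\lambda^2}\Big)128e^{-d}\le2\Big(Q+\frac{Q^2}\nu\Big)e^{-Q/12}<1.$$

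By compactness, both maps $d\mapsto\phi_\pm(d)-d-\Delta$ are Lipschitz on this interval with a constant $\theta<1$. Hence $|d_{t+3}-d_{t+1}|\le\theta|d_{t+2}-d_t|$ for large $t$, and the even and odd subsequences converge. The two limiting score vectors have opposite signs, so the period is exactly two. ∎

## Appendix B. Proofs for deeper trees

**Proof of Theorem 3.** Take the core dataset of Appendix A.2, with only the features in $\mathcal A$. The final size $N_D$ will be at least $N$, so by Fact 1 we may again take $m=1$ and $\lambda\le\nu/N$. Put $\rho=5q^3$, and fix an integer $J$ that is sufficiently large in terms of $q$.

**The shields.** Choose $s$ with $N\le2^s<2N$. Assign a distinct nonzero linear form on $\mathbb F_2^s$ to each of the $K+2$ core features. For $j=1,\dots,D-1$, the shield $V_j$ contains $2J^{D-j}$ positive and $2J^{D-j}$ negative examples for each vector in $\mathbb F_2^s$. Their core features are the values of the linear forms at that vector. These features are therefore uniform and pairwise independent on each shield. We also add the indicator of each $V_j$ as a feature. The labels are balanced, and

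$$N_D\le17J^{D-1}N\le\kappa^D\Lambda$$

for a suitable absolute constant $\kappa$.

We prove by induction that the shields keep score zero and that the run on the core is admissible. Suppose this holds up to the current round. Shield examples come in pairs with identical features and opposite labels, so they contribute no residual to any node. A node containing only shield examples thus produces zero steps, however it is split.

A subset of the core defined by at most two core features meets $Y$ in the empty set, in one $E_k$, or in $Y$ with at most two of the $E_k$ removed. By Proposition 1(b), its residual is at most $\rho$ in absolute value.

**The choices at a node.** Let $b_j=J^{D-j}2^s$ for $1\le j\le D$. Then $H(V_j)=b_j$ for $j<D$, and $H(X\cup Y)+\lambda\le b_D$. Also $b_{j+1}+\dots+b_D\le2b_j/J$.

Let $G$ be the whole core, or one side of a core feature within it. Write $(G,j)$ for the node consisting of $G$ and those examples of $V_j,\dots,V_{D-1}$ that satisfy the condition defining $G$. For $j<D$, the total gains of the options at this node, multiplied by $b_j$, are as follows.

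- Splitting off $V_j$ gives at least $JR(G)^2/2$.
- Splitting off a later shield, or not splitting, gives at most $2R(G)^2$.
- Splitting on a core feature gives at most $8\rho^2$, since each child keeps at least a quarter of $V_j$. If $G$ is the whole core, the split on $A$ gives $(2+O(1/J))\big(R(A)^2+(S-R(A))^2\big)$.

**The resulting tree.** The root is $(X\cup Y,1)$. Consider a node $(X\cup Y,j)$ with $j<D$, which has depth $j-1$. If $S\ne0$, the first option is strictly better than the second. If $S=0$, some core split is strictly better than the second option, by Proposition 1(c). So the algorithm either splits off $V_j$ or splits on a core feature.

Suppose it splits off all $D-1$ shields first. Then the node at depth $D-1$ is exactly the core. As in the proof of Theorem 2, its best split is accepted and satisfies (N).

Suppose instead that it splits on $A\in\mathcal A$ at $(X\cup Y,j)$, with $j<D$. Comparing the first and third options gives $|S|\le4\rho/\sqrt J$. The scaled total gain of each core split $A'$ is then $4R(A')^2+O(\rho^2/\sqrt J)$. For large $J$, Proposition 1(c) implies that $A$ satisfies (G), and that both $|R(A)|$ and $|S-R(A)|$ are at least $1/4$.

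In each child, the first option now gives at least $J/32>8\rho^2$, so it is chosen. The same comparison holds at every later level. The two children, which have depth $j$, therefore split off $V_j,\dots,V_{D-1}$ in order. This uses exactly the remaining $D-j$ levels.

In both cases, the leaves are a set $A\in\mathcal A$, its complement in the core, and sets of shield examples. The round is admissible and the shields keep score zero, which completes the induction.

Proposition 1 now applies. The stump leaf defined by the feature of $T$ has residual $R(T)$, so the run is not stationary. The other conclusions follow after replacing $\lambda$ by $\lambda/m$ and dividing the total loss by $N_D$. ∎
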